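# A Short Stability Proof for Tube-enhanced Multi-stage MPC of Constrained Linear Systems, with a Corrected Tube Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tube-enhanced multi-stage Model Predictive Control (MPC) predicts with a scenario tree up to a robust horizon and with tubes from there on. Subramanian, Lucia, Paulen and Engell state that two implementations of this scheme robustly stabilize a target set. We give a short proof based on one observation: the first step of a tube can be turned into a branching of the tree without raising the cost. The proof treats all robust horizons and tube types together and yields exponential stability on the whole feasible domain. It assumes polytopic data, convex costs, the original weights, and terminal tubes that are invariant and admissible under the inequalities used online. The tube cost must bound the stage cost and vanish on the terminal tubes. The homothetic implementation, with one misprint corrected, is covered with its original cost. For the general complexity implementation, a two-dimensional example shows that the statement is false with the cost printed in the arXiv version. We prove it for a replacement cost that keeps the feasible domain and the linear programming structure.

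## 1 Introduction

Robust MPC has to predict how the controller will react to uncertainties that have not yet been observed. Scenario trees do this by assigning an input to every history of extreme realizations [2,3], so their size grows exponentially with the horizon. Tube-based schemes instead enclose the trajectories in sets of fixed complexity, which are either invariant [5] or optimized online [6,7].

Subramanian et al. [1] combine the two approaches. An invariant set $\mathsf S$ absorbs the small disturbances. The remaining uncertainties are handled by a tree for $N_r$ steps and then by tubes that end in a terminal set $\mathbb Z_f$. Their main result [1, Theorem 1] is that $\mathbb Z_f\oplus\mathsf S$ is robustly asymptotically stable with either general complexity tubes or homothetic tubes. The proof consists of a feasibility lemma with two corollaries and of three Lyapunov lemmas, which compare convex combinations of the predictions stage by stage. It gives no upper bound on the value function near the target, which a Lyapunov argument needs for stability as opposed to convergence. We know of no other proof of this result.

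The closest related analysis is that of Hanema, Lazar and Tóth [8], who combine scenarios and homothetic tubes for parameter-varying systems with a worst-case cost and no additive disturbance. Nonlinear multi-stage schemes are analyzed in [9,10].

The aim of this paper is to simplify the proof of [1, Theorem 1]. The main points are as follows:

1. One inequality (Lemma 3) gives recursive feasibility, descent, the lower bound on the value function and its vanishing on the target. No case distinction on $N_r$ or on the tube type is needed, and no convex combination of trees is written out.
2. Convexity on a polytope gives the missing upper bound (Lemma 4), and with it exponential stability.
3. The general complexity cost printed in [1] does not stabilize the target in general (Section 6). For that implementation we therefore prove the theorem with a corrected cost (Section 4.1).

Several ingredients are borrowed. Passing from extreme realizations to arbitrary ones by convexity goes back to [2], and the stage cost is that of Kerrigan and Maciejowski [4]. Lemma 3 adapts the classical monotonicity of the value function in the horizon [11], with the tube acting as a terminal cost, much like the finite tails of [12,13]. Lemma 4 is a quantitative relative of the upper semicontinuity of convex functions on polytopes [14].

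All statements about [1] refer to its arXiv version. We have not compared it with the journal version.

## 2 Preliminaries

Consider the system

$$
x^+=Ax+Bu+w,\qquad (A,B)\in\operatorname{conv}\{(A_i,B_i)\}_{i=1}^{n_p},\qquad w\in\mathsf W\subseteq\overline{\mathsf W}\oplus\underline{\mathsf W},
\tag{1}
$$

with the constraints $x\in\mathbb X$ and $u\in\mathbb U$. These sets are polytopes, that is, bounded polyhedra. The realization $(A,B,w)$ may change at every step.

Let $w_l$ be the vertices of the set $\overline{\mathsf W}$ of large disturbances. A *branch* is a pair $a=(i,l)$. We denote the number of branches by $n_d$ and put

$$f_a(z,v)=A_iz+B_iv+w_l .$$

Vector inequalities are componentwise. The distance from $x$ to a set $\Omega$, in a fixed norm, is $|x|_\Omega$.

**Definition.** A set $\Omega\subseteq\mathtt X$ is *robustly exponentially stable on* $\mathtt X$ if there are $C>0$ and $\rho\in(0,1)$ such that every closed-loop trajectory from $\mathtt X$ stays in $\mathtt X$ and satisfies $|x_t|_\Omega\le C\rho^t|x_0|_\Omega$ for all $t\geq 0$.

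This implies robust asymptotic stability with region of attraction $\mathtt X$.

## 3 Tube-enhanced multi-stage MPC

This section restates the scheme of [1] in recursive notation.

### 3.1 The invariant tube and the predicted tubes

A nonempty polytope $\mathsf S$ and a gain $K_{\rm inv}$ define the tightened constraints

$$\mathbb Z=\mathbb X\ominus\mathsf S=\{z\mid Fz\le\mathbf 1\},\qquad \mathbb V=\mathbb U\ominus K_{\rm inv}\mathsf S=\{v\mid Gv\le\mathbf 1\}.$$

The predicted tubes have cross-sections $\mathsf Z(\tau)=\{z\mid Tz\le\tau\}$, where $\Lambda=\mathsf Z(\mathbf 1)$ is bounded. The parameter $\tau$ ranges over a polyhedron $\Theta$ on which $\mathsf Z(\tau)\ne\emptyset$. The choice of $\Theta$ determines the tube type.

Inside a tube the input is $v=Kz+c$, where $K$ is the common prediction and terminal gain of [1]. Following [7], nonnegative matrices are fixed offline such that

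$$P_iT=T(A_i+B_iK),\qquad P_xT=F,\qquad P_uT=GK. \tag{2}$$

For $\tau,\tau'\in\Theta$ we write $\tau\xrightarrow{c}\tau'$ if

$$P_x\tau\le\mathbf 1,\qquad Gc+P_u\tau\le\mathbf 1,\qquad P_i\tau+TB_ic+Tw_l\le\tau'\quad\text{for all } i,l. \tag{3}$$

Multiplying $Tz\le\tau$ by the matrices in (2) shows that

$$\tau\xrightarrow{c}\tau',\ \ z\in\mathsf Z(\tau),\ \ v=Kz+c\quad\Longrightarrow\quad (z,v)\in\mathbb Z\times\mathbb V,\ \ f_a(z,v)\in\mathsf Z(\tau')\ \text{ for all } a. \tag{4}$$

The terminal parameters form a nonempty polyhedron $\Theta_f\subseteq\Theta$, and the terminal set is

$$\mathbb Z_f=\bigcup_{\tau\in\Theta_f}\mathsf Z(\tau). \tag{5}$$

It is a projection of a polyhedron and hence a polyhedron.

### 3.2 Problem formulation

Fix a prediction horizon $N_p\ge1$ and a robust horizon $0\le N_r\le N_p$, and let $M=N_p-N_r$. We define *plans* by induction on their depth.

A plan of depth $0$ from $z$ is a tube

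$$\tau_0\xrightarrow{c_0}\tau_1\xrightarrow{c_1}\cdots\xrightarrow{c_{M-1}}\tau_M,\qquad z\in\mathsf Z(\tau_0),\quad\tau_M\in\Theta_f. \tag{6}$$

We set $c_M=0$ and call $Kz+c_0$ the *first input* of this plan.

A plan of depth $r+1$ from $z$ consists of a first input $v$ with $(z,v)\in\mathbb Z\times\mathbb V$ and, for every branch $a$, a plan $\pi_a$ of depth $r$ from $f_a(z,v)$.

Given a stage cost $\ell$, a tube cost $g$ and weights $\omega_a$ and $\omega_{\rm tube}$, the cost of a plan with root weight $\omega$ is

$$
J_\omega(\pi)=\begin{cases}\displaystyle\omega_{\rm tube}\sum_{k=0}^{M-1}n_d^{\,k}\,g(\tau_k,c_k)&\text{at depth }0,\\[3mm]
\displaystyle\omega\,\ell(z,v)+\sum_aJ_{\omega_a}(\pi_a)&\text{at positive depth.}\end{cases}
\tag{7}
$$

A plan of depth $N_r$ is thus the scenario tree of [1] with a tube attached to each leaf. At the state $x$ the controller solves

$$V(x)=\min\{J_{\omega_0}(\pi)\mid x-z\in\mathsf S,\ \ \pi\text{ is a plan of depth }N_r\text{ from }z\}. \tag{8}$$

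It takes any minimizer, with root $z$ and first input $v$, and applies

$$u=v+K_{\rm inv}(x-z). \tag{9}$$

The set of states for which (8) is feasible is denoted by $\mathtt X$. The terminal penalty of [1] is zero on $\mathbb Z_f$ and is therefore omitted.

### 3.3 Objective function and weights

**Assumption 1.** The weights satisfy $0<\omega_0\le\omega_a\le\omega_{\rm tube}$ for every branch $a$.

Together with the factors $n_d^{\,k}$ in (7), this is [1, Assumption 1].

**Assumption 2.** The costs $\ell$ and $g$ are finite, nonnegative and convex, and the minimum in (8) is attained for $x\in\mathtt X$. For some $\kappa>0$,

$$\ell(z,v)\ge\kappa|z|_{\mathbb Z_f}\ \text{ on }\mathbb Z\times\mathbb V,\qquad \ell(z,Kz)=0\ \text{ on }\mathbb Z_f. \tag{10}$$

Moreover,

$$g(\tau,c)\ge\ell(z,Kz+c)\ \text{ for }\tau\in\Theta,\ z\in\mathsf Z(\tau),\qquad g(\tau,0)=0\ \text{ for }\tau\in\Theta_f. \tag{11}$$

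Condition (10) is taken from [1, Assumption 4]. Condition (11) and attainment are verified for the implementations in the next section.

## 4 Implementation details

Both implementations in [1] use the stage cost of [4],

$$\ell(z,v)=\min_{y\in\mathbb Z_f}\|Q(z-y)\|_1+\|R(v-Kz)\|_1, \tag{12}$$

which satisfies (10) when $Q$ is nonsingular. This cost and the tube costs below are finite value functions of linear programs whose constraints are jointly affine in the arguments and the variables. They are therefore convex. With these costs, (8) is a linear program with a nonnegative objective, so its minimum is attained whenever it is feasible. Only (11) remains to be checked.

### 4.1 General complexity tube

Here $\Theta=\{\tau\mid\mathsf Z(\tau)\neq\emptyset\}$. Nonemptiness is no restriction, because every tube contains a trajectory. The cost printed in [1, (17)] is

$$g_{\rm pr}(\tau,c)=\|Rc\|_1+\min_{y\in\mathbb Z_f}\|P_Q\tau-Qy\|_1,\qquad P_Q\ge0,\quad P_QT=Q. \tag{13}$$

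Section 6 shows that the stability statement is false for this cost. We compare $\tau$ with a terminal parameter instead of a terminal point:

$$g_{\rm G}(\tau,c)=\|Rc\|_1+h\min\{\mu\ge0\mid\tau\le\tau'+\mu\mathbf 1,\ \tau'\in\Theta_f\}. \tag{14}$$

The constant $h$ comes from Hoffman's error bound [15], which we use in the following form. There is an $h>0$, depending only on $T$ and $Q$, such that whenever $\mathsf Z(\tau')\ne\emptyset$, $\mu\ge0$ and $Tz\le\tau'+\mu\mathbf 1$, some $y\in\mathsf Z(\tau')$ satisfies $\|Q(z-y)\|_1\le h\mu$.

**Lemma 1.** *The costs (12) and (14) satisfy (11).*

**Proof.** Let $z\in\mathsf Z(\tau)$ and let $(\mu,\tau')$ be optimal in (14). Hoffman's bound gives $y\in\mathsf Z(\tau')\subseteq\mathbb Z_f$ with $\|Q(z-y)\|_1\le h\mu$, which proves the inequality. If $\tau\in\Theta_f$, take $\tau'=\tau$ and $\mu=0$. ∎

### 4.2 Homothetic tube

Here $\Theta=\{T\hat z+\alpha\mathbf 1\mid\hat z\in\mathbb R^{n_x},\ \alpha\ge0\}$. Since $\Lambda$ is bounded, $(\hat z,\alpha)$ is a linear function of $\tau$, and $\mathsf Z(\tau)=\hat z+\alpha\Lambda$. The entry condition in (6) reads $T(z-\hat z)\le\alpha\mathbf 1$, as required by [1, (6d)]. The center $\hat z$ is missing from this condition in [1, (23)], which we take to be a misprint.

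With the vertices $\nu_j$ of $\Lambda$, the cost of [1, (22)] is

$$g_{\rm H}(\tau,c)=\|Rc\|_1+\min\{\mathbf 1^\top\mu\mid-\mu\le Q(\hat z+\alpha\nu_j-y_j)\le\mu,\ \ y_j\in\mathbb Z_f\ \text{ for all }j\}. \tag{15}$$

**Lemma 2.** *The costs (12) and (15) satisfy (11).*

**Proof.** Write $z\in\mathsf Z(\tau)$ as a convex combination of the points $\hat z+\alpha\nu_j$. The same combination of the optimal $y_j$ is a point $y\in\mathbb Z_f$ with $-\mu\le Q(z-y)\le\mu$, which proves the inequality. If $\tau\in\Theta_f$, take $y_j=\hat z+\alpha\nu_j$ and $\mu=0$. ∎

The low complexity tubes of [1] are the special case $T=[\bar T^\top,-\bar T^\top]^\top$, with $\bar T$ square, of either construction.

## 5 Recursive feasibility and stability properties

Two invariance assumptions are needed.

**Assumption 3.** For all $i$, $(A_i+B_iK_{\rm inv})\mathsf S\oplus\underline{\mathsf W}\subseteq\mathsf S$.

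**Assumption 4.** For every $\tau\in\Theta_f$ there is a $\tau'\in\Theta_f$ with $\tau\xrightarrow{0}\tau'$.

These correspond to [1, Assumptions 2 and 3]. We read the terminal inclusions $\mathbb Z_f\subseteq\mathbb Z$ and $K\mathbb Z_f\subseteq\mathbb V$ of [1] as being tested with $P_x$ and $P_u$, like the constraints at the earlier stages. Remark 2 shows that the theorem can fail otherwise. The terminal sets [1, (14) and (21)] are then given by $\Theta_f=\{\tau\in\Theta\mid\tau\xrightarrow{0}\tau\}$, for which Assumption 4 holds with $\tau'=\tau$.

For $N_r=N_p$, [1] allows any admissible robustly invariant polytope $\mathbb Z_f$. This case is included: write $\mathbb Z_f=\{z\mid Tz\le\tau_f\}$, take $\Theta_f=\{\tau_f\}$, and obtain the matrices (2) from Farkas' lemma.

By (4) and Assumption 4, $\mathbb Z_f\subseteq\mathbb Z$. Hence the target $\Omega=\mathbb Z_f\oplus\mathsf S$ is a polytope.

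**Lemma 3.** *Let Assumptions 1, 2 and 4 hold. For every plan $\pi$ of depth $r$ from $z$ there is a plan $\pi'$ of depth $r+1$ from $z$, with the same first input, such that $J_\omega(\pi')\le J_\omega(\pi)$ for all $\omega\in[0,\omega_{\rm tube}]$.*

**Proof.** Let $r=0$. Extend the tube (6) by a step $\tau_M\xrightarrow{0}\tau_{M+1}\in\Theta_f$ and put $v=Kz+c_0$. By (4), $(z,v)\in\mathbb Z\times\mathbb V$, and the tail from $\tau_1$ to $\tau_{M+1}$ is a plan of depth $0$ from every $f_a(z,v)$. Attach this tail to each of the $n_d$ branches to obtain $\pi'$. By (11),

$$
J_\omega(\pi')=\omega\,\ell(z,v)+n_d\,\omega_{\rm tube}\sum_{k=1}^{M}n_d^{\,k-1}g(\tau_k,c_k)\ \le\ \omega_{\rm tube}\sum_{k=0}^{M}n_d^{\,k}g(\tau_k,c_k)=J_\omega(\pi),
$$

where the last equality uses $g(\tau_M,0)=0$.

For $r>0$, keep the first input and apply the induction hypothesis to each $\pi_a$, using $\omega_a\le\omega_{\rm tube}$. ∎

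In particular, the root and the first input of every plan lie in $\mathbb Z\times\mathbb V$.

**Lemma 4.** *Let Assumptions 1, 2 and 4 hold. Then $\mathtt X$ is a polytope with $\Omega\subseteq\mathtt X\subseteq\mathbb X$, the function $V$ is convex on $\mathtt X$, and there is an $L$ such that $V(x)\le L|x|_\Omega$ on $\mathtt X$.*

**Proof.** The constraints of (8) are jointly affine in $x$ and the finitely many variables of the plan. The cost is finite, nonnegative and convex. Hence $\mathtt X$ is a polyhedron on which $V$ is finite and convex. It is bounded because $\mathtt X\subseteq\mathbb Z\oplus\mathsf S\subseteq\mathbb X$.

By (5) and Assumption 4, every $z\in\mathbb Z_f$ has a plan of depth $0$ with all $\tau_k\in\Theta_f$ and all $c_k=0$. Its cost is zero. Applying Lemma 3 $N_r$ times shows that $\Omega\subseteq\mathtt X$ and $V=0$ on $\Omega$.

Let $p_1,\dots,p_m$ list the vertices of $\mathtt X$ and of $\Omega$. For $x\in\mathtt X$ put

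$$\hat V(x)=\min\Big\{\sum_j\lambda_jV(p_j)\ \Big|\ \lambda\ge0,\ \sum_j\lambda_j=1,\ \sum_j\lambda_jp_j=x\Big\}.$$

Then $V\le\hat V$ by convexity, and $\hat V=0$ on $\Omega$. The epigraph of $\hat V$ is a polyhedron, so on $\mathtt X$ the function $\hat V$ is a maximum of finitely many affine functions. It therefore has a Lipschitz constant $L$, and $V(x)\le\hat V(x)\le L|x|_\Omega$. ∎

**Theorem 1.** *Let Assumptions 1–4 hold and let $0\le N_r\le N_p$. For the system (1) under the controller (8)–(9), the set $\Omega=\mathbb Z_f\oplus\mathsf S$ is robustly exponentially stable on $\mathtt X$. From every $x_0\in\mathtt X$, problem (8) remains feasible and the state and input constraints hold at all times.*

*In particular, under Assumptions 1, 3 and 4 and with a stage cost (12) that satisfies (10), this holds for homothetic tubes with the original cost (15) and for general complexity tubes with the corrected cost (14).*

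**Proof.** Let $x\in\mathtt X$ and let $\pi$ be an optimal plan with root $z$ and first input $v$. Since $(z,v)\in\mathbb Z\times\mathbb V$ and $x-z\in\mathsf S$, we have $x\in\mathbb X$ and $u\in\mathbb U$.

Lemma 3 provides plans $\pi'_a$ of depth $N_r$ from the points $f_a(z,v)$ with

$$\omega_0\,\ell(z,v)+\sum_aJ_{\omega_a}(\pi'_a)\le V(x).$$

All terms are nonnegative, and $J_{\omega_0}\le J_{\omega_a}$ because $\omega_0\le\omega_a$. Hence, for every branch $a$ and every $e\in\mathsf S$,

$$f_a(z,v)+e\in\mathtt X,\qquad V\big(f_a(z,v)+e\big)\le V(x)-\omega_0\,\ell(z,v). \tag{16}$$

Write the realized uncertainty as $(A,B)=\sum_i\beta_i(A_i,B_i)$ and $w=\sum_l\gamma_lw_l+\underline w$, with convex weights $\beta,\gamma$ and $\underline w\in\underline{\mathsf W}$. Then

$$x^+=\sum_{i,l}\beta_i\gamma_l\big(f_{(i,l)}(z,v)+e\big),\qquad e=(A+BK_{\rm inv})(x-z)+\underline w .$$

Assumption 3 and the convexity of $\mathsf S$ give $e\in\mathsf S$. Also, $|x|_\Omega\le|z|_{\mathbb Z_f}$ because $\mathbb Z_f+(x-z)\subseteq\Omega$. From (16), the convexity of $\mathtt X$ and $V$, and (10), we obtain

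$$x^+\in\mathtt X,\qquad 0\le V(x^+)\le V(x)-\omega_0\kappa|x|_\Omega. \tag{17}$$

By (17) and Lemma 4, $\omega_0\kappa|x|_\Omega\le V(x)\le L|x|_\Omega$ on $\mathtt X$, and we may take $L>\omega_0\kappa$. Then (17) gives $V(x^+)\le\rho V(x)$ with $\rho=1-\omega_0\kappa/L$. Therefore

$$|x_t|_\Omega\le\frac{L}{\omega_0\kappa}\,\rho^t\,|x_0|_\Omega .$$

The last assertion follows because Section 4 verifies Assumption 2 for both implementations. ∎

**Remark 1.** The proof also covers the set-valued formulation [1, (6)]. There the cross-sections are arbitrary sets, $\mathbb Z_f$ is an admissible robustly invariant polytope, and $g$ is the worst case over the cross-section of any finite, nonnegative convex $\ell$ satisfying (10). Properties (4) and (11) hold by construction, and $\mathbb Z_f$ is a successor of each of its subsets, so Lemma 3 is unchanged.

For Lemma 4, replace each cross-section by the convex hull of the points reached from its leaf along the branches. This preserves feasibility and does not raise the cost. These points are affine in the leaf state and the $c_k$, so the problem again minimizes a continuous convex function over a polytope.

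## 6 Case study: failure of the printed cost

The following example satisfies Assumptions 1–4 of [1], and yet the controller with the cost (13) does not stabilize the target. Consider

$$x^+=\begin{pmatrix}1\\0\end{pmatrix}u+w,\qquad \mathsf W=\overline{\mathsf W}=\{w\mid\|w\|_1\le1\},\qquad\mathbb X=[-2,2]\times[-1,1],\qquad\mathbb U=[-1,1].$$

Let $\underline{\mathsf W}=\mathsf S=\{0\}$, $K=K_{\rm inv}=0$, $Q=I$, $R=1$, $N_r=0$ and $N_p=2$. Take $\omega_0=\omega_a=\omega_{\rm tube}=1$. There are $n_d=4$ branches.

Let $T$ have the rows $(1,1)$, $(1,-1)$, $(-1,1)$, $(-1,-1)$, and denote the components of $\tau$ by superscripts. The multipliers of least norm are $P_1=0$, $P_u=0$ and

$$P_x\tau=\Big(\tfrac{\tau^1+\tau^2}{4},\ \tfrac{\tau^3+\tau^4}{4},\ \tfrac{\tau^1+\tau^3}{2},\ \tfrac{\tau^2+\tau^4}{2}\Big),\qquad P_Q\tau=\Big(\tfrac{\tau^1+\tau^2}{2},\ \tfrac{\tau^1+\tau^3}{2}\Big).$$

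The last condition in (3) becomes

$$\tau'\ge\sigma(c):=(1+c,\ 1+c,\ 1-c,\ 1-c).$$

If also $P_x\tau'\le\mathbf 1$, the last two rows of $P_x$ force $\tau'=\sigma(c)$. Thus $\mathbf 1$ is the only admissible invariant parameter, so $\Theta_f=\{\mathbf 1\}$ and $\Omega=\mathbb Z_f=\mathsf W$.

Every $x\in\mathbb X$ is feasible, for instance with $\tau_0=Tx$. The feasible tubes have $\tau_1=\sigma(c_0)$, $c_1=0$ and $\tau_2=\mathbf 1$, where $c_0\in[-1,1]$ can be chosen independently of $\tau_0$. The point $P_Q\tau_1=(1+c_0,1)$ has $1$-norm distance $|1+c_0|$ from $\mathbb Z_f$. The objective is therefore

$$g_{\rm pr}(\tau_0,0)+|c_0|+4\,|1+c_0|,$$

and every minimizer has $c_0=-1$.

The controller thus applies $u=-1$ at every state. Under the constant disturbance $w=(-1,0)$, the trajectory from $x_0=0\in\Omega$ satisfies $x_t=(-2,0)\notin\Omega$ for all $t\ge1$. The target is neither stable nor attractive.

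The proof in [1] breaks down where it selects $y\in\mathbb Z_f$ with $Ty=\tau$ for a terminal tube. Here $Ty=\mathbf 1$ has no solution, and $g_{\rm pr}(\mathbf 1,0)=1$. With the corrected cost (14), the part of the objective that depends on $c_0$ is $(1+4h)|c_0|$. The controller then applies $u=0$, and the state enters $\Omega$ in one step.

**Remark 2.** The multipliers must certify the terminal constraints, as Assumption 4 requires. Take the scalar system $x^+=u+w$ with $\overline{\mathsf W}=\mathsf W=\mathbb Z_f=\mathbb U=[-1,1]$ and $\mathbb X=[-2,2]$. Let $T=(1,-1)^\top$, and keep $\mathsf S$, the gains, $P_1$, $P_u$ and the horizons as above. Then $\mathbb Z_f$ is invariant and admissible as a set.

Now test the state constraints by the valid but conservative inequalities $2\tau^1+\tau^2\le2$ and $\tau^2\le2$, which the terminal parameter $\mathbf 1$ violates. Since $\tau_1\ge(1+c_0,1-c_0)$, they force $c_0=-1$ for either tube type and any cost. Hence $\mathbb Z_f$ is not invariant in closed loop.

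## 7 Conclusion

With the weights of [1], the cost of a tube pays for one stage and for a copy of its own tail on every branch. Together with convexity, this proves recursive feasibility and robust exponential stability for every robust horizon under Assumptions 1–4. The result applies to the homothetic implementation with its original cost. For the general complexity implementation the printed cost can destroy stability, and the result holds with the cost (14).

## References

1. S. Subramanian, S. Lucia, R. Paulen, S. Engell. Tube-enhanced multi-stage MPC for flexible robust control of constrained linear systems with additive and parametric uncertainties. arXiv:2012.14848. Journal version: *Int. J. Robust Nonlinear Control* 31(9):4458–4487, 2021.
2. P. O. M. Scokaert, D. Q. Mayne. Min-max feedback model predictive control for constrained linear systems. *IEEE Trans. Automat. Control* 43(8):1136–1142, 1998.
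3. S. Lucia, T. Finkler, S. Engell. Multi-stage nonlinear model predictive control applied to a semi-batch polymerization reactor under uncertainty. *J. Process Control* 23:1306–1319, 2013.
4. E. C. Kerrigan, J. M. Maciejowski. Feedback min-max model predictive control using a single linear program: robust stability and the explicit solution. *Int. J. Robust Nonlinear Control* 14:395–413, 2004.
5. D. Q. Mayne, M. M. Seron, S. V. Raković. Robust model predictive control of constrained linear systems with bounded disturbances. *Automatica* 41:219–224, 2005.
6. S. V. Raković, B. Kouvaritakis, R. Findeisen, M. Cannon. Homothetic tube model predictive control. *Automatica* 48:1631–1638, 2012.
7. J. Fleming, B. Kouvaritakis, M. Cannon. Robust tube MPC for linear systems with multiplicative uncertainty. *IEEE Trans. Automat. Control* 60(4):1087–1092, 2015.
8. J. Hanema, M. Lazar, R. Tóth. Heterogeneously parameterized tube model predictive control for LPV systems. arXiv:1910.08449, 2019.
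9. S. Lucia, S. Subramanian, D. Limon, S. Engell. Stability properties of multi-stage nonlinear model predictive control. *Systems Control Lett.* 143:104743, 2020.
10. S. Subramanian, Y. Abdelsalam, S. Lucia, S. Engell. Robust tube-enhanced multi-stage NMPC with stability guarantees. *IEEE Control Systems Lett.* 6:1112–1117, 2022.
11. D. Q. Mayne, J. B. Rawlings, C. V. Rao, P. O. M. Scokaert. Constrained model predictive control: stability and optimality. *Automatica* 36:789–814, 2000.
12. L. Magni, G. De Nicolao, L. Magnani, R. Scattolini. A stabilizing model-based predictive control algorithm for nonlinear systems. *Automatica* 37:1351–1362, 2001.
13. J. Köhler, F. Allgöwer. Stability and performance in MPC using a finite-tail cost. arXiv:2101.04738, 2021.
14. D. Gale, V. Klee, R. T. Rockafellar. Convex functions on convex polytopes. *Proc. Amer. Math. Soc.* 19:867–873, 1968.
15. A. J. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards* 49:263–265, 1952.
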